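# TOTAL GENERALIZED VARIATION DENOISING OF PLANAR IMAGES DOES NOT INCREASE THE SINGULAR PART OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the singularities of solutions to the total generalized variation (TGV) denoising model, whose second-order case is a continuous modified infimal convolution model. We consider scalar images on a bounded planar Lipschitz domain, with quadratic fidelity and an optional box constraint. For TGV of any order and any datum $f$ of bounded variation, we prove that the singular parts of the derivatives of $f$ and of the solution $u$ satisfy $D^su=\theta D^sf$ with $0\le\theta\le1$. Hence the model neither creates nor enlarges jumps or Cantor-type singularities. It preserves $W^{1,1}$, $SBV$ and, locally, $W^{1,\gamma}$ for $1<\gamma<3/2$. The regularizer is not smoothed, and neither $f$ nor $u$ is assumed to be bounded. The proof combines a truncated Riccati inequality for the dual variable with a local boundedness theorem for the auxiliary vector field of the infimal convolution.

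**Keywords.** Bounded deformation; Cantor part; Image denoising; Infimal convolution; Total generalized variation.

## 1. Introduction

Infimal convolutions of first-order and higher-order terms are widely used in image restoration, because they retain edges and reduce the staircasing caused by total variation. The main examples are the model of Chambolle and Lions [1], the modified infimal convolution of Setzer, Steidl and Teuber [2], and the total generalized variation (TGV) of Bredies, Kunisch and Pock [3]. These models motivated splitting algorithms for parallel sums of linearly composed monotone operators [4, 5]. Recently, Huang et al. [6] simplified one such algorithm and applied it to box-constrained infimal convolution denoising. The solutions can therefore be computed, but much less is known about their structure. A basic question is whether the restored image can have singularities that are absent from the datum.

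We study this question for the following model.

**Problem 1.1.** Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $f\in L^2(\Omega)$, and let $I\subseteq\mathbb R$ be a closed interval with nonempty interior, possibly $I=\mathbb R$. Let $k\ge1$ be an integer and let $\alpha_1,\dots,\alpha_k>0$. Solve
$$\min_{u\in BV(\Omega)}\ \frac12\|u-f\|_{L^2}^2+\mathrm{TGV}^k(u)\quad\text{s.t. } u(x)\in I\ \text{a.e.},\tag{1.1}$$
where
$$\mathrm{TGV}^k(u)=\min\Big\{\sum_{l=1}^k\alpha_l|Ew_{l-1}-w_l|(\Omega)\ :\ w_0=u,\ w_k=0\Big\}.\tag{1.2}$$
Here $E$ is the symmetrized derivative, $w_l$ ranges over the symmetric $l$-tensor fields of bounded deformation for $0<l<k$, and all pointwise norms are Euclidean (Frobenius) norms.

For $k=2$, (1.2) is the continuous modified infimal convolution whose inner operator is the symmetrized gradient. The singular part $D^su$ of the derivative of $u$ consists of a jump part, carried by the jump set $J_u$, and a Cantor part. We recall what has been shown for special cases and variants of Problem 1.1.

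- Let $k=1$. Caselles, Chambolle and Novaga [7] proved that $J_u\subset J_f$ up to a negligible set. Porretta [8] obtained Lipschitz and Sobolev estimates. On convex domains, Łasica and Rybka [9] showed that $W^{1,1}$ is preserved and bounded the total mass of $D^su$. Grochulska and Łasica [10] proved local estimates for the whole singular part in one dimension, and recorded the higher-dimensional question as open.
- Let $k=2$, with an interval in place of $\Omega$. Papafitsoros and Bredies [11] proved the inclusion of jump sets.
- Let $k=2$, in any dimension. Valkonen [12] proved this inclusion for locally bounded $BV$ data under three assumptions on the solution: $u$ is locally bounded, $w_1\in BV_{\rm loc}$, and $w_1$ has no tangential jump on $J_u$.
- For smoothed versions of $\mathrm{TGV}^2$, Chambolle and Łasica [13] proved the inclusion and estimated the jumps when $u$ and $f$ are bounded. They left the exact functional open. The estimates in [12, 13] do not concern the Cantor part.

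Our aim is to control the whole singular part, including the Cantor part, for the exact functional (1.2) in the plane. The main result, Theorem 4.2, states that on every open set where $f$ has locally bounded variation,
$$D^su=\theta\,D^sf\qquad\text{for a Borel function }\theta\text{ with }0\le\theta\le1.\tag{1.3}$$
In particular, this answers the questions in [10] and [13] for total variation and TGV denoising of scalar planar images.

The main difficulty is that $Ew_1$ is only a measure, while the curl of $w_1$ is not known to be one. Differentiating the optimality condition in the usual way produces errors that are quadratic in the derivatives of $w_1$. We construct a test field for which the curl cancels and the error is linear in $Ew_1$. The construction needs $w_1$ to be locally bounded, and we deduce this from its optimality.

Section 2 collects notation and known results. Section 3 proves (1.3) when $w_1$ is replaced by a prescribed, locally bounded field of bounded deformation. Section 4 shows that the optimal field is locally bounded and derives the main theorem. Section 5 concludes the paper.

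## 2. Preliminaries

We write $B_r$ for an open disc of radius $r$, and $t_+=\max\{t,0\}$. Fix a radial function $0\le\rho\in C_c^\infty(B_1)$ with integral one that is positive on $\overline B_{1/2}$. We set $\rho_\varepsilon=\varepsilon^{-2}\rho(\cdot/\varepsilon)$ and $v_\varepsilon=\rho_\varepsilon*v$.

We follow [14] for functions of bounded variation. For $v\in BV_{\rm loc}$, we write $Dv=\nabla v\,dx+D^sv$ and denote the Cantor part by $D^cv$. For $\lambda>0$, define the measure
$$[Dv]_\lambda=(|\nabla v|-\lambda)_+\,dx+|D^sv|.$$
It is a convex function of $Dv$. Hence $[Dv_\varepsilon]_\lambda\le\rho_\varepsilon*[Dv]_\lambda$. Moreover, for $0\le\varphi\in C_c$, the map $v\mapsto\int\varphi\,d[Dv]_\lambda$ is lower semicontinuous under weak* convergence in $BV$. Alberti's theorem [15] states that, for a vector-valued map $v\in BV_{\rm loc}$, the matrix $dD^sv/d|D^sv|$ has rank one $|D^sv|$-a.e.

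The space $BD(U;\mathrm{Sym}^l)$ consists of the integrable symmetric $l$-tensor fields $v$ for which $Ev$ is a finite measure. For scalar functions $Ev=Dv$, and for vector fields $Ev=\frac12(Dv+Dv^T)$.

**Lemma 2.1** ([16]). *Let $U\subset\mathbb R^2$ be a bounded Lipschitz domain. Then $BD(U;\mathrm{Sym}^l)\subset L^2$, and the kernel of $E$ consists of polynomials of degree at most $l$. If $U=B_r$ or $U=B_{2r}\setminus\overline B_r$, then for each $v\in BD(U;\mathrm{Sym}^l)$ there is $P$ with $EP=0$ and*
$$\int_U|v-P|\le C_l\,r\,|Ev|(U).$$

By [17], $\mathrm{TGV}^k$ is convex and lower semicontinuous on $L^2(\Omega)$, its domain is $BV(\Omega)$, and the minimum in (1.2) is attained. Thus Problem 1.1 has a unique solution.

We also need a chain rule along Sobolev vector fields. We denote the partial derivatives of $\Psi:\mathbb R^2\to\mathbb R$ by $\Psi_1$ and $\Psi_2$.

**Lemma 2.2.** *Let $\tau\in H^1_{\rm loc}\cap L^\infty$ be a vector field and let $b=\operatorname{div}\tau$. Let $\zeta\in L^2_{\rm loc}$ satisfy $\partial_\tau\zeta:=\operatorname{div}(\zeta\tau)-b\zeta\in L^1_{\rm loc}$. If $v\in H^1_{\rm loc}$ and $\Psi\in C^1(\mathbb R^2)$ has bounded gradient, then*
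$$\operatorname{div}(\Psi(\zeta,v)\tau)=b\,\Psi(\zeta,v)+\Psi_1(\zeta,v)\,\partial_\tau\zeta+\Psi_2(\zeta,v)\,\tau\cdot\nabla v.$$

*Proof.* The formula holds with $\zeta_\varepsilon$ in place of $\zeta$. The commutator lemma of DiPerna and Lions [18, Lemma II.1] gives $\tau\cdot\nabla\zeta_\varepsilon-(\partial_\tau\zeta)_\varepsilon\to0$ in $L^1_{\rm loc}$. We may therefore pass to the limit in every term. □

## 3. Denoising with a Prescribed Vector Field

In this section, we fix $\alpha>0$ and $w\in L^1(\Omega;\mathbb R^2)$, and we study the unique solution $u$ of
$$\min_{u\in BV(\Omega)}\ \frac12\|u-f\|_{L^2}^2+\alpha|Du-w|(\Omega)\quad\text{s.t. }u(x)\in I\ \text{a.e.}\tag{3.1}$$
We first approximate $u$ by solutions of a primal-dual system with Sobolev regularity. We then prove an estimate for that system and pass to the limit.

Let $f^n$ and $w^n$ be the mollifications at scale $1/n$ of the zero extensions of $f$ and $w$. Let $\beta_n(t)=n(t-P_It)$, where $P_I$ is the projection onto $I$.

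**Lemma 3.1.** *Let $\alpha=1$. There exist $u^n\in H^1_{\rm loc}(\Omega)$ and $p^n\in H^1_{\rm loc}(\Omega;\mathbb R^2)$ such that*
$$p^n=\frac{\nabla u^n-w^n}{\max\{1/n,|\nabla u^n-w^n|\}},\qquad \operatorname{div}p^n=u^n-f^n+\beta_n(u^n),\tag{3.2}$$
*and the following hold:*

(i) *$(u^n)$ is bounded in $W^{1,1}(\Omega)\cap L^2(\Omega)$ and converges to $u$ in $L^1(\Omega)$.*

(ii) *$(\operatorname{div}p^n)$ is bounded in $L^1_{\rm loc}(\Omega)$.*

*Proof.* Fix $n$. Let $H(\xi)=n|\xi|^2/2$ for $|\xi|\le1/n$, and $H(\xi)=|\xi|-1/(2n)$ otherwise. For $\eta\in(0,1)$, let $v=v^\eta$ minimize
$$\int_\Omega H(\nabla v-w^n)+\frac\eta2|\nabla v|^2+\frac12(v-f^n)^2+\frac n2\operatorname{dist}^2(v,I)$$
over $H^1(\Omega)$. Comparison with a constant $c\in\operatorname{int}I$ bounds the minimum independently of $n$ and $\eta$. Put $\xi=\nabla v-w^n$, $m=\max\{1/n,|\xi|\}$ and $p=\nabla H(\xi)=\xi/m$. Then
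$$\operatorname{div}(p+\eta\nabla v)=v-f^n+\beta_n(v).$$
Since $\nabla H$ is monotone and Lipschitz, difference quotients give $v\in H^2_{\rm loc}$.

At each point, either $|p|=1$ or $m=1/n$. Hence $\partial_i|p|^2\,\partial_im=0$ a.e., and so $\partial_ip\cdot\partial_i\xi=m|\partial_ip|^2$. Differentiate the equation and test it with $\varphi^2\partial_iv$, where $\varphi\in C_c^\infty(\Omega)$. As $\beta_n$ is nondecreasing, we get
$$\begin{aligned}&\int\varphi^2\big(m|\partial_ip|^2+\eta|\nabla\partial_iv|^2+|\partial_iv|^2\big)\\&\qquad\le\int\varphi^2\big(\partial_if^n\,\partial_iv-\partial_ip\cdot\partial_iw^n\big)-2\int\varphi\,\partial_iv\,(\partial_ip+\eta\nabla\partial_iv)\cdot\nabla\varphi.\end{aligned}$$
We have $1/m\le n$ and $|\nabla v|^2/m\le(1+n\|w^n\|_\infty)|\nabla v|$. Young's inequality and the energy bound therefore bound $v$ and $p$ in $H^1_{\rm loc}$, uniformly in $\eta$.

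Along a sequence $\eta\to0$, the pair $(v,p)$ converges to some $(u^n,p^n)$, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The graph of the maximally monotone operator $\nabla H$ on $L^2$ is sequentially weakly-strongly closed. This gives (3.2).

(i) By lower semicontinuity, every $I$-valued $\tilde v\in H^1(\Omega)$ satisfies
$$\begin{aligned}&\int_\Omega|\nabla u^n-w^n|+\frac12(u^n-f^n)^2+\frac n2\operatorname{dist}^2(u^n,I)\\&\qquad\le\frac{|\Omega|}{2n}+\int_\Omega|\nabla\tilde v-w^n|+\frac12(\tilde v-f^n)^2.\end{aligned}$$
This proves the bounds. It also shows that each $L^1$ cluster point of $(u^n)$ is feasible for (3.1), with objective value at most that of any such $\tilde v$.

By the usual smooth approximation of $BV$ functions, there are $\tilde v_j\in H^1(\Omega)$ converging to $u$ in $L^2$ and area-strictly. Truncation to $I$ preserves both properties. Reshetnyak's continuity theorem [14, Theorem 2.39] gives $\int|\nabla\tilde v_j-w|\to|Du-w|(\Omega)$ for bounded continuous $w$, and hence for all $w\in L^1$ by density. Thus every cluster point solves (3.1) and equals $u$.

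(ii) There is $d>0$ such that $\beta_n(t)(t-c)\ge d|\beta_n(t)|$ for all $n$ and $t$. Test the second equation in (3.2) with $\varphi(u^n-c)$, where $0\le\varphi\in C_c^\infty(\Omega)$. By (i) and $|p^n|\le1$, the integrals $\int\varphi|\beta_n(u^n)|$ are bounded. □

**3.1. Main estimate.** The next inequality involves the derivatives of $w$ only through the integral of $|Ew|$.

**Lemma 3.2.** *Let $U\subset\mathbb R^2$ be open, let $f$ and $w$ be smooth on $U$ with $|w|\le M$, and let $\beta$ be nondecreasing and Lipschitz. Let $0<\delta<\lambda$. Suppose that $u,p\in H^1_{\rm loc}(U)$ satisfy*
$$\nabla u-w=mp,\qquad m=\max\{\delta,|\nabla u-w|\},\qquad g:=\operatorname{div}p=u-f+\beta(u).$$
*Then, for $0\le\varphi\in C_c^\infty(U)$,*
$$\int\varphi(|\nabla u|-\lambda-5M)_+\le\int\varphi(|\nabla f|-\lambda)_++\frac2{\sqrt\lambda}\int\big(|\nabla\varphi||\nabla u|+2\varphi|Ew|+2M\varphi|g|\big).\tag{3.3}$$

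*Proof.* In this proof, subscripts on $p$ and $w$ denote components. Define
$$\tau=(p_2,-p_1),\qquad b=\operatorname{div}\tau=\partial_1p_2-\partial_2p_1,\qquad \zeta=m+2(w\cdot p-M)-\lambda,$$
and let $A=\{\zeta>0\}$. Since $|p|\le1$, we have
$$m-\zeta\ge\lambda,\qquad\zeta\ge|\nabla u|-\lambda-5M.\tag{3.4}$$
On $A$ we have $m>\delta$, so $|p|=1$ and $p\cdot\nabla u=m+w\cdot p\ge\zeta+\lambda$. Since $\beta$ is nondecreasing, it follows that
$$\zeta\le|\nabla u|,\qquad p\cdot\nabla g\ge\zeta-(|\nabla f|-\lambda)_+\qquad\text{a.e. on }A.\tag{3.5}$$
Also, $\nabla|p|^2=0$ a.e. on $A$. Hence $Dp=\tau\otimes c$ there for some vector $c$, with $g=\tau\cdot c$ and $b=-p\cdot c$. Therefore
$$Dp\,\tau=g\tau,\qquad|Dp|^2=g^2+b^2\qquad\text{a.e. on }A.\tag{3.6}$$

*Step 1. A transport equation for $\zeta$.* Let $\omega=\partial_1w_2-\partial_2w_1$. Taking the curl of $mp=\nabla u-w$ gives $\operatorname{div}(m\tau)=-\omega$, that is, $\partial_\tau m=-\omega-bm$. A direct computation gives
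$$2p\cdot Dw\,\tau=2p\cdot Ew\,\tau+\omega|p|^2.$$
Thus
$$\partial_\tau\zeta=-bm+\omega(|p|^2-1)+2p\cdot Ew\,\tau+2w\cdot Dp\,\tau\in L^1_{\rm loc}.$$
The term containing $\omega$ vanishes on $A$. By (3.6),
$$\partial_\tau\zeta=-bm+R,\qquad|R|\le2|Ew|+2M|g|\qquad\text{a.e. on }A.\tag{3.7}$$

*Step 2. A Riccati inequality for $b$.* Let $\Gamma(x)=\frac2\pi(|x|^2-1-2\log|x|)$ on $B_1$, and $\Gamma=0$ elsewhere. Then $0\le\Gamma\in W^{1,1}$, $\int\Gamma=1$ and $\Delta\Gamma=\frac8\pi1_{B_1}-8\delta_0$. Denote convolution with $\varepsilon^{-2}\Gamma(\cdot/\varepsilon)$ by a superscript $\varepsilon$.

For $x\in A$, we have $|p(x+y)|\le1=|p(x)|$. Hence, for a.e. $x\in A$,
$$\begin{aligned}p(x)\cdot\Delta p^\varepsilon(x)&=\frac8{\pi\varepsilon^4}\int_{B_\varepsilon}\big(p(x)\cdot p(x+y)-1\big)\,dy\\&\le-\frac4{\pi\varepsilon^4}\int_{B_\varepsilon}|p(x+y)-p(x)|^2\,dy=:-e^{(\varepsilon)}(x).\end{aligned}$$
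Since $p\in H^1_{\rm loc}$, we have $e^{(\varepsilon)}\to|Dp|^2$ in $L^1_{\rm loc}$. The identity $\Delta p^\varepsilon=\nabla g^\varepsilon+(-\partial_2b^\varepsilon,\partial_1b^\varepsilon)$ now gives
$$\tau\cdot\nabla b^\varepsilon\le-e^{(\varepsilon)}-p\cdot\nabla g^\varepsilon\qquad\text{a.e. on }A.\tag{3.8}$$

Let $\Psi\in C^1(\mathbb R^2)$ have bounded gradient, satisfy $\Psi_2\ge0$, and vanish when its first argument is nonpositive. Apply Lemma 2.2 to $\Psi(\zeta,b^\varepsilon)$. The right-hand side vanishes outside $A$, so we may insert (3.7) and (3.8). As $\varepsilon\to0$, we have $b^\varepsilon\to b$ and $\nabla g^\varepsilon\to\nabla g$ in $L^2_{\rm loc}$. Using (3.6), we obtain
$$\operatorname{div}(\Psi\tau)\le b\Psi+\Psi_1(R-bm)-\Psi_2(b^2+p\cdot\nabla g)\tag{3.9}$$
in the sense of distributions. Here $\Psi$ and its derivatives are evaluated at $(\zeta,b)$.

*Step 3. Truncation.* Choose an odd function $h\in C^1(\mathbb R)$ that is concave on $[0,\infty)$, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Then
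$$0\le h'\le1,\qquad|h|\le2,\qquad|h(t)-th'(t)|\le2,\qquad t\big(h(t)-th'(t)\big)\ge1-h'(t).\tag{3.10}$$
In the last inequality, both sides are even and vanish on $[0,1]$. For $t\ge1$, it follows from the concavity bound $1=h(1)\le h(t)+(1-t)h'(t)$.

For $\zeta>0$, put
$$t=\frac{\sqrt\lambda\,b}\zeta,\qquad\Psi(\zeta,b)=\frac{\zeta\,h(t)}{\sqrt\lambda},\qquad\text{so that}\qquad\Psi_1=\frac{h(t)-th'(t)}{\sqrt\lambda},\quad\Psi_2=h'(t).$$
For $\zeta\le0$, set $\Psi=\Psi_1=\Psi_2=0$. Inequality (3.9) remains valid for this function. Indeed, take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The functions $\chi(j\zeta)\Psi$ are admissible in Step 2. Their gradients are uniformly bounded and converge pointwise to $(\Psi_1,\Psi_2)$ as $j\to\infty$. Since $b,m\in L^2_{\rm loc}$, dominated convergence applies.

Because $\Psi=\zeta\Psi_1+b\Psi_2$, the right-hand side of (3.9) equals
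$$-(m-\zeta)\,b\Psi_1+\Psi_1R-\Psi_2\,p\cdot\nabla g.$$
On $A$, (3.10) gives $b\Psi_1\ge\lambda^{-1}\zeta(1-h'(t))\ge0$. By (3.4), the first term is at most $-\zeta(1-h'(t))$. By (3.5), the third is at most $-\zeta h'(t)+(|\nabla f|-\lambda)_+$. Consequently,
$$\operatorname{div}(\Psi\tau)\le-\zeta_++(|\nabla f|-\lambda)_++\frac4{\sqrt\lambda}\big(|Ew|+M|g|\big).$$
Test this inequality with $\varphi$. Since $|\Psi\tau|\le2\lambda^{-1/2}|\nabla u|$, the second inequality in (3.4) gives (3.3). □

**3.2. The singular part.** We now return to problem (3.1).

**Theorem 3.1.** *Let $u$ solve (3.1), and let $U\subseteq\Omega$ be open. Suppose that $f\in BV_{\rm loc}(U)$ and $w\in BD_{\rm loc}(U)\cap L^\infty_{\rm loc}(U)$. Then the following hold:*

(i) *For each $0\le\varphi\in C_c^\infty(U)$, there are constants $M$ and $C$ such that*
$$\int\varphi\,d[Du]_{\lambda+5M}\le\int\varphi\,d[Df]_\lambda+\frac C{\sqrt\lambda}\qquad\text{for all }\lambda>0.\tag{3.11}$$

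(ii) *There is a Borel function $\theta:U\to[0,1]$ such that $D^su=\theta D^sf$ on $U$.*

*Proof.* (i) Dividing $u$, $f$, $w$ and $I$ by $\alpha$, we may assume that $\alpha=1$. Let $M$ bound $|w|$ on a neighborhood of $\operatorname{supp}\varphi$. For fixed $\lambda$ and large $n$, Lemma 3.2 applies to (3.2) on a smaller neighborhood, with $\delta=1/n$. By Lemma 3.1 and $|Ew^n|\le\rho_{1/n}*|Ew|$, the last integral in (3.3) is bounded independently of $n$ and $\lambda$. Letting $n\to\infty$ and using the two properties of $[Dv]_\lambda$ from Section 2, we obtain (3.11).

(ii) Letting $\lambda\to\infty$ in (3.11) gives $|D^su|\le|D^sf|$ on $U$. Alberti's theorem, applied to the map $(u,f)$, then gives $D^su=\theta D^sf$ with $|\theta|\le1$.

It remains to determine the sign. Let $G$ be the sum of $\alpha|D\cdot-w|(\Omega)$ and the indicator function of the constraint. Optimality means that $f-u\in\partial G(u)$, so $t(f-u)\in\partial(tG)(u)$ for $t\in(0,1)$. Hence $u$ also solves (3.1) with weight $t\alpha$ and datum $(1-t)u+tf$. Applying the inequality just proved to this problem gives
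$$|\theta|\le|(1-t)\theta+t|\qquad|D^sf|\text{-a.e.}$$
Outside one null set, this holds for all rational $t\in(0,1)$, and hence for all $t\in(0,1)$. If $\theta<0$, the right-hand side vanishes for some such $t$, which is impossible. Thus $\theta\ge0$. □

**Remark 3.1.** Estimating the gradient by differentiating the equation is Bernstein's method, used for total variation in [8]. Differential equations along the curves orthogonal to $p$ also appear in the theory of surfaces in the Heisenberg group [19]. The additional ingredients here are the correction $2w\cdot p$, which removes $\omega$, and the truncation of $b$, which makes the error linear in $Ew$. The truncation uses the fact that the orthogonal complement of $p$ is one-dimensional.

## 4. Application to Total Generalized Variation

In this section, we verify the hypothesis of Theorem 3.1 for the optimal field in (1.2). Then we state the consequences for Problem 1.1.

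**4.1. Local boundedness of the auxiliary field.** Let $k\ge2$, let $u\in BV(\Omega)$, and let $w_1,\dots,w_{k-1}$ attain the minimum in (1.2). Write $w=w_1$ and $z=w_2$, so that $z=0$ if $k=2$. For $0<l<k$ and $v\in BD(\Omega;\mathrm{Sym}^l)$, minimality and the triangle inequality give
$$|Ew_l-w_{l+1}|(\Omega)\le|Ev-w_{l+1}|(\Omega)+\frac{\alpha_l}{\alpha_{l+1}}\|v-w_l\|_{L^1}.\tag{4.1}$$

Below, $\Omega'\Subset\Omega$ is an arbitrary open set. The constants $C$ and the meaning of "small" may depend on $\Omega'$, the weights and the fields. They do not depend on the center of a disc in $\Omega'$.

**Lemma 4.1.** *There is $a\in(0,1)$ such that the following estimates hold for $v\in\{w,z\}$, discs centered in $\Omega'$, small $0<\varepsilon\le r$, small $y\in\mathbb R^2$, and $\psi\in C_c^2(\Omega')$:*
$$|Ev|(B_r)\le Cr^a,\qquad\int_{B_r}|v|\le Cr^{1+a},\tag{4.2}$$
$$\int_{B_r}|v-v_\varepsilon|\le C(\varepsilon r^a+\varepsilon^2r^{-2}),\tag{4.3}$$
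$$\|v-v_\varepsilon\|_{L^1(\Omega')}\le C\varepsilon,\qquad\|v(\cdot+y)-v\|_{L^1(\Omega')}\le C|y|^{1/2},\tag{4.4}$$
$$\|(\psi v)_\varepsilon-\psi v_\varepsilon\|_{L^1}\le C\varepsilon^{3/2}\|\psi\|_{C^2}.\tag{4.5}$$

*Proof.* We may assume that $v=w_l$ with $l\le2$ and $l<k$. Let $A=B_{2r}\setminus\overline B_r$, and let $P$ be given by Lemma 2.1 on $A$. Take a cutoff $\varphi\in C_c^\infty(B_{2r};[0,1])$ that equals one near $\overline B_r$ and satisfies $|\nabla\varphi|\le C/r$. Using $v-\varphi(v-P)$ as a competitor in (4.1), we get
$$|Ev|(B_r)\le C_0|Ev|(A)+C\int_{B_{2r}}\big(|w_{l+1}|+|v|+|P|\big)$$
with an absolute constant $C_0$. Equivalence of norms on polynomials gives
$$\int_{B_{2r}}|P|\le C\int_A|P|\le C\int_A|v|+Cr|Ev|(A).$$
Since $v,w_{l+1}\in L^2$, the integral in the first inequality is at most $Cr$. Adding $C_0|Ev|(B_r)$ to both sides yields
$$|Ev|(B_r)\le\frac{C_0}{C_0+1}|Ev|(B_{2r})+Cr.$$
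Iteration proves the first estimate in (4.2) for any $a\in(0,1)$ with $2^aC_0<C_0+1$.

Let $P_r$ be given by Lemma 2.1 on $B_r$. Then $\int_{B_r}|v-P_r|\le Cr^{1+a}$, so $\sup_{B_r}|P_r-P_{2r}|\le Cr^{a-1}$. Summing over the larger dyadic radii gives $\sup_{B_r}|P_r|\le Cr^{a-1}$. This proves the second estimate in (4.2).

For (4.3), take a kernel $\eta\in C_c^\infty(B_1)$ whose convolution reproduces polynomials of degree at most two, and put $\eta_t=t^{-2}\eta(\cdot/t)$. Write
$$v=\eta_r*v+\sum_{t=r,\,r/2,\,\dots}d^t,\qquad d^t=(\eta_{t/2}-\eta_t)*v.$$
Lemma 2.1 gives $|d^t(x)|+t^2|\nabla^2d^t(x)|\le Ct^{-1}|Ev|(B_t(x))$. The integral of the right-hand side over $B_{2r}$ is at most $Ctr^a$. Since $\rho$ is even,
$$\|d^t-(d^t)_\varepsilon\|_{L^1(B_r)}\le Cr^a\min\{t,\varepsilon^2/t\}.$$
These bounds sum to at most $C\varepsilon r^a$. The term $\eta_r*v$ contributes at most $C\varepsilon^2r^{-2}$. This proves (4.3).

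Covering $\Omega'$ by discs of fixed radius gives the first estimate in (4.4). Apply it on a slightly larger set with $\varepsilon=|y|^{1/2}$, and use $\|\nabla v_\varepsilon\|_{L^1}\le C/\varepsilon$. This gives the second. Finally, (4.5) follows from (4.4) and the identity
$$\begin{aligned}\big((\psi v)_\varepsilon-\psi v_\varepsilon\big)(x)={}&\int\rho_\varepsilon(y)\big(\psi(x+y)-\psi(x)\big)\big(v(x+y)-v(x)\big)\,dy\\&+v(x)(\psi_\varepsilon-\psi)(x).\qquad\square\end{aligned}$$

Write $Ew-z=\sigma\mu$, where $\mu=|Ew-z|$ and $\sigma$ is a symmetric matrix field with $|\sigma|=1$. The next lemma shows that $\sigma$ is nearly constant on discs that carry enough mass.

**Lemma 4.2.** *Let $\kappa=a/12$. For every small disc $B_t$ centered in $\Omega'$, there is a symmetric matrix $Q$ with $|Q|\le1$ such that*
$$\int_{B_t}|\sigma-Q|^2\,d\mu\le Ct^{1+\kappa}.\tag{4.6}$$

*Proof.* *Step 1. A dual field.* Let $J(v)=|Ev-z|(\Omega)$ on $L^2(\Omega;\mathbb R^2)$, with $J=+\infty$ outside $BD$. By (4.1) and the subdifferential sum rule, there is $F\in\partial J(w)$ with $|F|\le\alpha_1/\alpha_2$. The function $J$ is the conjugate of the convex function
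$$F'\mapsto\inf\Big\{\int q:z\ :\ q\in C_c^1(\Omega;\mathrm{Sym}^2),\ |q|\le1,\ -\operatorname{div}q=F'\Big\},$$
which is proper and bounded below. Hence $J^*$ is its lower semicontinuous envelope.

Since $J^*(F)=\langle F,w\rangle-J(w)$, there are $q_j\in C_c^1(\Omega;\mathrm{Sym}^2)$ with $|q_j|\le1$ such that $-\operatorname{div}q_j\to F$ in $L^2$ and $\int q_j:\sigma\,d\mu\to\mu(\Omega)$. Thus $q_j:\sigma\to1$ in $L^1(\mu)$. Let $q$ be a weak* cluster point of $(q_j)$ in $L^\infty$. Then $|q|\le1$ and $-\operatorname{div}q=F$. Integrating by parts in $\int\varphi\,q_j:\sigma\,d\mu$ and passing to the limit, we get
$$\int\varphi\,d\mu=\int\varphi F\cdot w-\int q:(w\otimes\nabla\varphi+\varphi z),\qquad\varphi\in C_c^\infty(\Omega).$$

For $\varphi\ge0$, define $\mathcal D(\varepsilon,\varphi)=\int\varphi(1-q_\varepsilon:\sigma)\,d\mu$. Another integration by parts gives
$$\begin{aligned}\mathcal D(\varepsilon,\varphi)={}&\int F\cdot\big(\varphi w-(\varphi w)_\varepsilon\big)-\int q:\big(\varphi z-(\varphi z)_\varepsilon\big)\\&-\int q:\big(w\otimes\nabla\varphi-(w\otimes\nabla\varphi)_\varepsilon\big).\end{aligned}\tag{4.7}$$
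Since $|q|\le1=|\sigma|$, we also have
$$\iint\varphi(x)\rho_\varepsilon(y)|q(x+y)-\sigma(x)|^2\,dy\,d\mu(x)\le2\mathcal D(\varepsilon,\varphi).\tag{4.8}$$

Choose $\Omega'\Subset\Omega''\Subset\Omega$ and a fixed cutoff $\varphi$ equal to one on $\Omega''$. By (4.7) and Lemma 4.1 on a larger set, $\mathcal D(2\varepsilon,\varphi)\le C\varepsilon$. Therefore
$$\int_{\Omega''}\varepsilon^{-2}\int_{|y|<\varepsilon}|q(x+y)-\sigma(x)|^2\,dy\,d\mu(x)\le C\varepsilon.\tag{4.9}$$

*Step 2. A representation formula.* Write $\nabla\rho_\varepsilon(y)=-\ell_\varepsilon(y)y$. Then $\ell_\varepsilon$ is radial, $|\ell_\varepsilon|\le C\varepsilon^{-4}$, and $\int\ell_\varepsilon\,y\otimes y\,dy$ is the identity matrix. For smooth $w$,
$$y\cdot\big(w(x+y)-w(x)\big)=\int_0^1y\cdot Ew(x+sy)\,y\,ds.$$
Multiply by $\ell_\varepsilon(y)y$, integrate in $y$, and integrate by parts on the left. This gives
$$w_\varepsilon(x)-w(x)=\int\ell_\varepsilon(y)\,y\int_0^1y\cdot Ew(x+sy)\,y\,ds\,dy-\int\rho_\varepsilon(y)\,y\operatorname{tr}Ew(x+y)\,dy.$$
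After the substitution $y'=sy$, this takes the form
$$w-w_\varepsilon=K^\varepsilon*Ew,\tag{4.10}$$
where $K^\varepsilon$ is odd, vanishes for $|y|\ge\varepsilon$, and satisfies $|K^\varepsilon(y)|\le C/|y|$. By mollification, (4.10) holds for every $w\in BD$.

*Step 3. Localization.* Let $\varepsilon\le r$ be small. Take a cutoff $0\le\varphi\in C_c^\infty(B_{2r})$ that equals one on $B_r$ and satisfies $|\nabla^j\varphi|\le Cr^{-j}$ for $j\le3$. By (4.7), (4.5) and (4.3),
$$\mathcal D(\varepsilon,\varphi)\le C\varepsilon r^a+C\varepsilon^{3/2}r^{-3}+\Big|\int(q\nabla\varphi)\cdot(w-w_\varepsilon)\Big|.$$
Insert $w-w_\varepsilon=K^\varepsilon*z+K^\varepsilon*(\sigma\mu)$. Since $\int K^\varepsilon=0$, (4.4) gives $\|K^\varepsilon*z\|_{L^1(\Omega'')}\le C\varepsilon^{3/2}$. For the same reason, the contribution of $\sigma\mu$ equals
$$\int_{B_{3r}}\int\big((q\nabla\varphi)(x+y)-\sigma(x)\nabla\varphi(x)\big)\cdot K^\varepsilon(y)\sigma(x)\,dy\,d\mu(x).$$
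Its absolute value is at most
$$\frac Cr\int_{B_{3r}}\int_{|y|<\varepsilon}\frac{|q(x+y)-\sigma(x)|}{|y|}\,dy\,d\mu(x)+\frac{C\varepsilon^2}{r^2}.$$
Apply Hölder's inequality with exponents $3/2$ and $3$, and use $|q-\sigma|\le2$. The inner integral is then at most
$$C\varepsilon\Big(\varepsilon^{-2}\int_{|y|<\varepsilon}|q(x+y)-\sigma(x)|^2\,dy\Big)^{1/3}.$$
Hölder's inequality for $\mu$ and (4.9) now give
$$\mathcal D(\varepsilon,\varphi)\le C\varepsilon r^a+C\varepsilon^{4/3}r^{-3}.$$

Choose $\varepsilon=4t$ and $r=\varepsilon^{1/12}$. Then $\mathcal D(\varepsilon,\varphi)\le Ct^{1+\kappa}$. Let $Q$ be the Lebesgue mean of $q$ over $B_t$. Since $\rho$ is positive on $\overline B_{1/2}$, (4.6) follows from (4.8) and Jensen's inequality. □

**Theorem 4.1.** *Let $k\ge2$ and $u\in BV(\Omega)$. If $w_1,\dots,w_{k-1}$ attain the minimum in (1.2), then $w_1\in L^\infty_{\rm loc}(\Omega;\mathbb R^2)$.*

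*Proof.* Fix a point of $\Omega'$ and take it as the origin. For a small $r_0$, set
$$r_j=2^{-j}r_0,\qquad c_j=(\rho_{r_j/2}*w)(0),\qquad d_j=\frac{|Ew|(B_{r_j})}{r_j}.$$
Let $Q_j$ be the matrix given by Lemma 4.2 on $B_{r_j}$. By the Lebesgue differentiation theorem, it suffices to bound $|c_j|$ independently of $j$ and of the chosen point.

Call an index $j\ge1$ *heavy* if $\mu(B_{r_j})\ge r_j^{1+\kappa/2}$. Call all other indices, including $0$, *light*. By (4.2), every light $j\ge1$ satisfies $d_j\le Cr_j^{\kappa/2}$. If $j$ is heavy, then (4.6) and $|\sigma|=1$ give
$$|Q_j-Q_{j-1}|+(1-|Q_j|)\le Cr_j^{\kappa/4},\tag{4.11}$$
with $C$ independent of $r_0$. Fix $r_0$ so small that the right-hand sides of (4.11), summed over all $j\ge1$, total at most $1/8$.

We claim that, if $i<j$ and all indices strictly between them are heavy, then
$$|c_j-c_i|\le C(d_i+r_i^\kappa).\tag{4.12}$$
By Lemma 2.1, there is an affine field $P$ with $EP=0$ and $\int_{B_{r_i}}|w-P|\le Cr_i^2d_i$. Radial mollification preserves $P$, so
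$$|c_i-P(0)|+|c_{i+1}-P(0)|\le Cd_i.$$
This proves the claim when $j=i+1$.

Suppose that $j>i+1$, and put $Q=Q_{i+1}/|Q_{i+1}|$. By (4.11), $|Q_l-Q|\le1/8$ for $i\le l<j$. Define the measure
$$N=1_{\{|\sigma-Q|>1/4\}}\,\mu+|z|\,dx.$$
From (4.6) and (4.2), we obtain
$$N(B_{r_l})\le Cr_l^{1+\kappa},\qquad i\le l<j.\tag{4.13}$$

The matrix $Q$ has an eigenvalue of modulus at least $1/\sqrt2$. Hence there are a sign $\varsigma\in\{-1,1\}$ and an arc $S$ of the unit circle, of length $1/5$, such that $\varsigma\,e\cdot Qe\ge1/2$ for all $e\in S\cup(-S)$. For these directions,
$$\varsigma\,e\cdot Ew\,e\ge-N\qquad\text{as measures}.$$

Let $\varepsilon=r_j/2$ and $v=(w-P)_\varepsilon$. Then $v(0)=c_j-P(0)$ and $\int_{B_{r_i/2}}|v|\le Cr_i^2d_i$. Integration along the segment from $0$ to $te$ gives
$$\varsigma\,v(0)\cdot e\le|v(te)|+\int_0^{r_i/2}N_\varepsilon(se)\,ds,\qquad e\in S\cup(-S),\quad0<t<r_i/2.$$
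Use this for both $e$ and $-e$, integrate over $e\in S$, and average over $t\in(r_i/4,r_i/2)$. Since $|v(0)|\le C\int_S|v(0)\cdot e|\,de$, we obtain
$$|v(0)|\le Cd_i+C\int_{B_{r_i/2}}\frac{N_\varepsilon(y)}{|y|}\,dy\le Cd_i+C\int_{B_{r_i}}\frac{dN(y)}{\max\{|y|,\varepsilon\}}.$$
By (4.13), the last integral is at most $C\sum_{l=i}^{j-1}N(B_{r_l})/r_l\le Cr_i^\kappa$. This proves (4.12).

Finally, given $j\ge1$, apply (4.12) between consecutive light indices below $j$, and then from the last of them to $j$. We get
$$|c_j|\le|c_0|+Cd_0+C\sum_{i\ge0}r_i^{\kappa/2}.$$
The right-hand side is bounded uniformly over $\Omega'$. □

**Remark 4.1.** Estimate (4.2) uses the classical hole-filling argument, and formulas like (4.10) are standard for $BD$ fields [20]. Lemma 4.2 is related to the difference-quotient estimates for the stress in perfect plasticity [21]. The proof of (4.12) adapts the usual argument for the local boundedness of monotone operators. Here monotonicity is only approximate, holds only in a cone of directions, and lasts only for a run of heavy scales.

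**4.2. Singularities of the restored image.** We now combine Theorems 3.1 and 4.1.

**Theorem 4.2.** *Let $u$ solve Problem 1.1, with any order $k\ge1$. Let $U\subseteq\Omega$ be open, and suppose that $f\in BV_{\rm loc}(U)$. Then there is a Borel function $\theta:U\to[0,1]$ such that*
$$D^su=\theta\,D^sf\qquad\text{on }U.\tag{4.14}$$
*Moreover, the following hold:*

(i) *$|D^cu|\le|D^cf|$ as measures on $U$.*

(ii) *$\mathcal H^1(U\cap J_u\setminus J_f)=0$. With the orientation for which $u^+>u^-$, we have $u^+-u^-\le f^+-f^-$ at $\mathcal H^1$-a.e. point of $U\cap J_u$.*

(iii) *If $f\in SBV(\Omega)$, then $u\in SBV(\Omega)$. If $f\in W^{1,1}(\Omega)$, then $u\in W^{1,1}(\Omega)$.*

(iv) *If $f\in W^{1,\gamma}_{\rm loc}(U)$ with $1<\gamma<3/2$, then $u\in W^{1,\gamma}_{\rm loc}(U)$.*

*Proof.* Choose fields that attain the minimum in (1.2) at $u$. Then $u$ solves (3.1) with $\alpha=\alpha_1$ and $w=w_1$. If $k=1$, then $w=0$. If $k\ge2$, then $w\in BD(\Omega)\cap L^\infty_{\rm loc}(\Omega)$ by Theorem 4.1. In both cases, Theorem 3.1 gives (4.14) and (3.11).

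The Cantor parts vanish on $J_u\cup J_f$. Restricting (4.14) to the complement of this set gives (i), and restricting it to $J_u$ gives (ii). Since $u\in BV(\Omega)$, taking $U=\Omega$ gives (iii).

For (iv), we have $D^su=0$ on $U$ by (4.14). Multiply (3.11) by $\lambda^{\gamma-2}$ and integrate over $\lambda\ge1$. The error term is integrable because $\gamma<3/2$. Since $\int_1^\infty\lambda^{\gamma-2}(t-\lambda)_+\,d\lambda$ is comparable to $t^\gamma$ for large $t$, we conclude that $\nabla u\in L^\gamma_{\rm loc}(U)$. □

**Remark 4.2.** Theorem 4.2 describes the proximity operator of $G=\mathrm{TGV}^k+\iota$, where $\iota$ is the indicator function of the constraint. It therefore also applies to splitting algorithms. For example, let $L$ be a bounded linear operator on $L^2(\Omega)$ whose adjoint maps into $W^{1,1}_{\rm loc}(\Omega)$, such as a smooth blur. For $x_0\in BV(\Omega)$ and step sizes $t_n>0$, the forward-backward iterates
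$$x_{n+1}=\operatorname{prox}_{t_nG}\big(x_n-t_nL^*(Lx_n-f)\big)$$
satisfy $|D^sx_{n+1}|\le|D^sx_n|$ as measures for every $n$.

## 5. Conclusions

We proved that TGV denoising of any order, applied to a scalar planar image of bounded variation with quadratic fidelity, multiplies the singular part of the derivative by a function with values in $[0,1]$. This covers jumps and Cantor parts, with or without a box constraint. The proof rests on a gradient estimate that is linear in the symmetrized derivative of the auxiliary field, and on the local boundedness of that field.

Both steps use the dimension two and the Euclidean norms. Our results do not cover higher dimensions, color images, discrete models, or modified infimal convolutions that omit the mixed derivatives. We do not claim that the exponent $3/2$ is optimal.
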